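# Distributional Semi-Convex Regression: Learning the Whole Output Law of a Convex Simulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many stochastic simulators are convex in the decision for every realization of their randomness. Semi-convex regression uses this property to estimate the mean output as a function of a \(p\)-dimensional decision and a \(d\)-dimensional state. We show that the entire output distribution can be estimated at the same rate. For a scalar output, the minimax rate in integrated Wasserstein distance is \(n^{-2/(p+2d+4)}\), although the quantiles need not be convex and the output need not have a density. For vector outputs we find the rate in every dimension, up to logarithms; four pairs of dimensions have an exceptional exponent. When \(p\ge3\), convexity of all expected nondecreasing convex costs gives a polynomially slower rate than convexity of the sample paths. Finally, optimizing a general Lipschitz function of the output in expectation takes \(\varepsilon^{-d-\max(p,\,p/2+2)}\) runs in the worst case, up to logarithms.

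**Key words.** convex regression; distributional regression; metamodeling; minimax rates; simulation optimization; stochastic convexity

**AMS subject classifications.** 62G08, 62C20, 90C15

## 1. Introduction

A stochastic simulator takes a decision \(x\in\mathbb R^p\) and an observable state \(s\in\mathbb R^d\), and returns

\[
y=F(x,s,Z)\in\mathbb R^m,
\]

where \(Z\) is an unobserved random outcome. In inventory, storage and two-stage planning models, each *path* \(x\mapsto F(x,s,z)\) is convex. For instance, once demand is realized, the cost of serving it is convex in the stock on hand.

Hannah, Powell and Dunson [13] start from this assumption and estimate the mean \(\mathbb E[F(x,s,Z)]\) by semi-convex regression. They give consistency conditions, and observe that convexity lowers the data requirement by replacing the dimension \(p\) with \(p/2\).

The mean is only one summary of a simulator. A planner may also need quantiles, measures of spread, or the joint behavior of cost and unmet demand. These are features of the law \(P_{x,s}\) of \(F(x,s,Z)\), and they do not inherit convexity. If the paths are \(x\) and \(1-x\) with equal probability, the lower quartile is the concave function \(\min(x,1-x)\). With many crossing paths, the quantiles can have kinks throughout the decision set. The paths cannot be fit one by one, because each run shows a new path at a single point.

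Existing theory uses only the fact that \(P_{x,s}\) is Lipschitz in \((x,s)\), which gives the rate \(n^{-1/(p+d+2)}\) for a scalar output. We prove that the correct rate is \(n^{-1/(p/2+d+2)}\). Thus the full benefit of convexity carries over to the distribution. The estimator is itself a simulator with convex paths.

This paper contributes 1) the minimax rate for the output law in all decision, state and output dimensions, 2) a polynomial separation between path convexity and convexity of expected costs, and 3) the optimal simulation budget for stochastic search with a nonconvex criterion. The results concern sample size; we make no claim of computational efficiency. Section 2 reviews earlier work, Section 3 presents the estimator and its rates, Section 4 treats risk profiles and search, and Section 5 concludes. Proofs are in the appendices.

## 2. Related Literature

### 2.1. Metamodeling

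Classical metamodels, such as stochastic kriging [1], target the mean response. Quantile kriging [24] and generative metamodeling [15] target the output distribution, but do not use convexity. Path convexity is known in applied probability as strong stochastic convexity [26]. Weaker notions require convexity of certain expectations [25]. Theorem 3.3 measures the statistical difference between the two.

### 2.2. Convex Regression

The entropy of convex Lipschitz functions has order \(\varepsilon^{-p/2}\) [7]. This leads to the rate \(n^{-2/(p+4)}\) for a convex mean [12], which is attainable up to logarithms in polynomial time for fixed \(p\) [17]. Sequential sampling improves uniform error in one dimension [27]. Convex quantile regression [28] imposes a shape on the quantile itself, which the example above shows can be false. Monotonicity is different: monotone paths do have monotone quantiles, and this is the setting of isotonic distributional regression [14].

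### 2.3. Distributional Regression

Wasserstein rates for conditional laws are studied in [3, 10, 23]. For laws that are Lipschitz in \(p+d\) covariates, local averaging gives \(n^{-1/(p+d+\max(2,m))}\), up to logarithms [3]. Conditional density methods, such as [19], need smoothness that our laws may lack. Affine paths give the random coefficient model [4], where the usual target is the law of the coefficients. To our knowledge, no earlier rate for a conditional law exploits path convexity.

The proofs use several known ideas:

- multiscale bounds on the Wasserstein distance, as in [22];
- the minimum distance selection of Yatracos [30];
- entropy bounds for convex hulls [9, 20] and for piecewise polynomial approximation [5];
- a change of variables by the logarithmic Laplace transform, as in [16].

## 3. Distributional Semi-Convex Regression

Let \(\mathcal X=[0,1]^p\) and \(\mathcal S=[0,1]^d\), with \(p\ge1\) and \(d\ge0\). Let \(\mathcal C\) be the set of functions \(f:\mathcal X\to[-1,1]^m\) whose coordinates are convex and 1-Lipschitz. Other bounds reduce to these by rescaling the output.

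Write \(W\) for the Wasserstein-1 distance, the largest difference between the expectations of a 1-Lipschitz function under two laws. The loss between two families \(P=(P_{x,s})\) and \(P'\) is

\[
D(P,P')=\int_{\mathcal X\times\mathcal S}W(P_{x,s},P'_{x,s})\,dx\,ds .
\]

We use three assumptions.

- **A1.** For each \(s\), there is a random element \(F(\cdot,s,Z)\) of \(\mathcal C\) whose value at each \(x\) has law \(P_{x,s}\).
- **A2.** \(W(P_{x,s},P_{x,s'})\le|s-s'|\) for all \(x,s,s'\).
- **A3.** The observations \((x_i,s_i,y_i)_{i=1}^n\) are i.i.d. The inputs have a possibly unknown density with values in \([c_0,1/c_0]\), and \(y_i\) has conditional law \(P_{x_i,s_i}\).

Assumption A1 allows atoms and arbitrary dependence among outputs. Assumption A2 concerns only the laws, so the distribution of \(Z\) may change with the state. Let \(\mathcal P\) be the class of families satisfying A1 and A2. The positive constants \(c,C\) depend only on \(p,d,m,c_0\) and may change from line to line.

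### 3.1. Spline Weights

Fix an integer \(r\ge2\). Let \(B\) be the cardinal B-spline that is the density of a sum of \(r+2\) independent uniform variables on \([0,1]\). For \(0<\lambda\le1\) and \(k\in\mathbb Z^m\), put

\[
\chi_{\lambda,k}(y)=\prod_{l=1}^m B(y_l/\lambda-k_l).
\]

Let \(I_\lambda\) index those functions that are nonzero somewhere on \([-1,1]^m\), so that \(|I_\lambda|\le(4r/\lambda)^m\). On this cube, \(\chi_\lambda(y)=(\chi_{\lambda,k}(y))_{k\in I_\lambda}\) is a probability vector. Since \(B^{(i)}\) is an \(i\)th difference of a B-spline of lower order, for all \(y,v\in\mathbb R^m\),

\[
\Big\|\frac{d^i}{dt^i}\chi_\lambda(y+tv)\Big\|_1\le\Big(\frac{2\|v\|_1}{\lambda}\Big)^i,\qquad 0\le i\le r. \tag{3.1}
\]

The smoothed histogram of \(P\) at resolution \(\lambda\), and the norm in which we estimate it, are

\[
\rho^P_\lambda(x,s)=\int\chi_\lambda\,dP_{x,s},\qquad \|\rho\|=\int\|\rho(x,s)\|_1\,dx\,ds .
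\]

### 3.2. The Multiscale Estimator

The estimator fits each resolution separately and then finds one convex simulator that agrees with all the fits. Given \(\varepsilon\in(0,1)\), let \(\lambda_j=2^{-j}\) for \(0\le j\le L\), where \(\varepsilon\le\lambda_L<2\varepsilon\). The tolerances \(\varepsilon_j\le\varepsilon\) and the order \(r\) are specified in Appendix A.

1. **List candidates.** For each \(j\), choose a smallest \((\varepsilon_j/\lambda_j)\)-net \(\mathcal N_j\) within \(\{\rho^P_{\lambda_j}:P\in\mathcal P\}\).
2. **Form tests.** For each pair \(\rho',\rho''\in\mathcal N_j\), form the coordinatewise sign \(\tau=\operatorname{sign}(\rho'-\rho'')\).
3. **Select.** Let \(\hat\rho_j\) minimize, over \(\rho\in\mathcal N_j\), the score
\[
\max_\tau\Big|\frac1n\sum_{i=1}^n\big\langle\tau(x_i,s_i),\,\chi_{\lambda_j}(y_i)-\rho(x_i,s_i)\big\rangle\Big|.
\]
4. **Combine.** Choose \(\hat P\in\mathcal P\) to minimize \(\sum_j\lambda_j\|\rho^{\hat P}_{\lambda_j}-\hat\rho_j\|\) to within \(\varepsilon\).

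### 3.3. Asymptotic Properties

Let \(R_n(\mathcal P)=\inf_{\hat P}\sup_{P\in\mathcal P}\mathbb E\,D(\hat P,P)\) be the minimax risk under A3. The statements below hold for all sufficiently large \(n\). The multiscale estimator, run on the relevant class, attains the upper bounds. The lower bounds hold even if the inputs are chosen sequentially.

**Theorem 3.1.** *If \(m=1\), then*

\[
c\,n^{-2/(p+2d+4)}\le R_n(\mathcal P)\le C\,n^{-2/(p+2d+4)} .
\]

*The lower bound also holds for estimating only the mean function in \(L_1\).*

**Theorem 3.2.** *For any \(m\ge1\), let*

\[
\kappa=\max\Big\{\frac p2+2,\ \ \frac p2+m,\ \ \frac{6p+4m}{p+4}\Big\}.
\]

*Then*

\[
(\log n)^{-C}\,n^{-1/(\kappa+d)}\le R_n(\mathcal P)\le(\log n)^{C}\,n^{-1/(\kappa+d)} .
\]

The first term in \(\kappa\) is the cost of estimating the mean. The second is the cost of resolving an \(m\)-dimensional law. The third comes from bundles of paths with different slopes, whose fine structures overlap in the output. It is strictly largest in exactly four cases:

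| \((p,m)\) | \((1,2)\) | \((2,2)\) | \((3,2)\) | \((1,3)\) |
|---|---|---|---|---|
| \(\kappa\) | \(14/5\) | \(10/3\) | \(26/7\) | \(18/5\) |
| \(p/2+\max(2,m)\) | \(5/2\) | \(3\) | \(7/2\) | \(7/2\) |

There is a more direct way to extend semi-convex regression. For nondecreasing convex \(\varphi\), the function \(\mathbb E\varphi(F(x,s,Z))\) is convex in \(x\), and for \(m=1\) these functions determine the law. One could fit them all. The next theorem shows that their convexity does not suffice for Theorem 3.1.

Let \(\mathcal P_{\rm icx}\supset\mathcal P\) consist of the families of laws on \([-1,1]\) that satisfy A2, are 1-Lipschitz in \(x\) for \(W\), and make \(x\mapsto\int\varphi\,dP_{x,s}\) convex for every nondecreasing convex \(\varphi:\mathbb R\to\mathbb R\).

**Theorem 3.3.** *With \(\kappa'=\max\{p/2+2,\ p+1\}\),*

\[
c\,n^{-1/(\kappa'+d)}\le R_n(\mathcal P_{\rm icx})\le C\,n^{-1/(\kappa'+d)}\log n .
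\]

For \(p\ge3\), convex expected costs therefore save one dimension, whereas convex paths save \(p/2\). The part of the proof that handles large \(p\) also applies to other path classes.

**Proposition 3.4.** *Let \(m=1\). Replace \(\mathcal C\) by a class of continuous functions \(\mathcal X\to[-1,1]\) with sup-norm entropy \(O(\delta^{-\alpha})\), where \(\alpha>2\). Then the minimax risk is \(O(n^{-1/(\alpha+d+2)})\).*

## 4. Applications

### 4.1. Risk Profiles

For scalar outputs, \(W\) is the \(L_1\) distance between quantile functions. Theorem 3.1 thus estimates the quantile surface at the semi-convex rate, on average over inputs and levels. The same fit estimates every \(W\)-Lipschitz functional at that rate, including the variance, trimmed means, and conditional value at risk at a fixed level.

Because \(\hat P\) has convex paths, its expected nondecreasing convex costs remain convex in \(x\). At an additional error of order \(\varepsilon\), each path can be replaced by a maximum of \(C\varepsilon^{-p/2}\) hyperplanes [11]. The metamodel is then an ensemble of piecewise linear functions, as in [13], but the ensemble is read as a distribution instead of being averaged.

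### 4.2. Stochastic Search

Let \(J_\varphi(x,s)=\mathbb E\varphi(F(x,s,Z))\), where \(\varphi:\mathbb R^m\to\mathbb R\) is 1-Lipschitz. When \(J_\varphi\) is convex, the number of runs needed at one state is polynomial in \(p\) [2]. In general it is not convex, as when \(\varphi\) is the distance to a target. Grid search with replication then uses about \(\varepsilon^{-(p+d+2)}\) runs.

**Theorem 4.1.** *Let \(\varepsilon\) be sufficiently small, and put \(n_\varepsilon=\varepsilon^{-d-\max(p,\,p/2+2)}\).*

*(a) There is a sequential design of at most \(n_\varepsilon\log^C(1/\varepsilon)\) runs, not depending on \(\varphi\), with the following property. For each 1-Lipschitz \(\varphi\) it yields an estimate \(\hat J_\varphi\) such that, for every \(P\in\mathcal P\),*

\[
\mathbb P\Big(\sup_{x,s}|\hat J_\varphi(x,s)-J_\varphi(x,s)|\le\varepsilon\Big)\ge1-\varepsilon .
\]

*On this event, minimizing \(\hat J_\varphi\) gives a \(2\varepsilon\)-optimal decision in every state.*

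*(b) There is a 1-Lipschitz \(\varphi\), depending on \(\varepsilon\), for which at least \(c\,n_\varepsilon\) runs are needed by any sequential procedure that, for every \(P\in\mathcal P\), returns \(\varepsilon\)-optimal decisions in all states with probability at least \(1/2\).*

For \(m=1\) and \(p>4\), optimizing a single criterion can therefore require more runs than learning the whole law on average. In the hard example, the paths come into focus near one decision, and the effect is almost invisible elsewhere.

## 5. Conclusions and Future Directions

For a scalar output, path convexity halves the effective decision dimension for the entire distribution, as it does for the mean. The same holds for vector outputs apart from four cases, where we have also identified the exponent.

The main remaining question is computational. Our estimator searches nets of exponential size, and we do not know whether a polynomial-time method attains the rate of Theorem 3.1 in every dimension. The logarithmic factors in Theorems 3.2, 3.3 and 4.1 also remain to be determined.

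## Appendix A. Proofs of the Upper Bounds in Section 3

**Lemma A.1.** *Let \(\varphi\) be 1-Lipschitz on \(\mathbb R^m\) with \(\varphi(0)=0\). There are vectors \(a_j\) with \(\|a_j\|_\infty\le Cr\lambda_j\) such that, on \([-1,1]^m\),*

\[
\Big|\varphi-\sum_{j=0}^L\langle a_j,\chi_{\lambda_j}\rangle\Big|\le Cr\lambda_L .
\]

*Proof.* Put \(\varphi_j=\sum_{k\in\mathbb Z^m}\varphi(\lambda_jk)\chi_{\lambda_j,k}\). The splines form a partition of unity, and \(\chi_{\lambda_j,k}\) is supported within \(Cr\lambda_j\) of \(\lambda_jk\). Hence \(|\varphi-\varphi_j|\le Cr\lambda_j\).

The refinement relation is

\[
B(t)=2^{-r-1}\sum_{l=0}^{r+2}\binom{r+2}{l}B(2t-l),
\]

in which the even weights and the odd weights each sum to one. So \(\varphi_{j-1}\) is a combination of the \(\chi_{\lambda_j,k}\), and its \(k\)th coefficient is an average of values of \(\varphi\) within \(Cr\lambda_j\) of \(\lambda_jk\). The coefficients of \(\varphi_j-\varphi_{j-1}\) are therefore bounded by \(Cr\lambda_j\). Those of \(\varphi_0\) indexed by \(I_1\) are bounded by \(Cr\). Telescoping finishes the proof. ∎

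Let \(H(\lambda,\varepsilon)\) be the logarithm of the size of a smallest \((\varepsilon/\lambda)\)-net within \(\{\rho^P_\lambda:P\in\mathcal P\}\).

**Lemma A.2.** *For every \(P\in\mathcal P\),*

\[
\mathbb E\,D(\hat P,P)\le Cr\Big(\varepsilon+\sum_{j=0}^L\Big[\varepsilon_j+\lambda_j\sqrt{\frac{1+H(\lambda_j,\varepsilon_j)}n}\Big]\Big).
\]

*This holds with any class of families of laws on \([-1,1]^m\) in place of \(\mathcal P\).*

*Proof.* Fix \(j\), write \(\rho=\rho^P_{\lambda_j}\), and let \(\rho^*\) be a nearest candidate. Let \(\|\cdot\|'\) be the norm \(\|\cdot\|\) with the input distribution in place of Lebesgue measure. The two norms are equivalent by A3.

Step 3 computes at most \(|\mathcal N_j|^3\) averages of i.i.d. variables in \([-2,2]\). By Hoeffding's inequality, their largest deviation \(V\) from their means satisfies

\[
\mathbb EV\le C\sqrt{(1+H(\lambda_j,\varepsilon_j))/n}.
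\]

The score of \(\rho^*\), and hence that of \(\hat\rho_j\), is at most \(\|\rho-\rho^*\|'+V\). Using the test \(\operatorname{sign}(\rho^*-\hat\rho_j)\) gives

\[
\|\rho^*-\hat\rho_j\|'\le2\|\rho-\rho^*\|'+2V .
\]

Thus \(\lambda_j\|\hat\rho_j-\rho\|\le C(\varepsilon_j+\lambda_jV)\).

By Lemma A.1 and Step 4,

\[
D(\hat P,P)\le Cr\Big(\lambda_L+\sum_j\lambda_j\|\rho^{\hat P}_{\lambda_j}-\rho^P_{\lambda_j}\|\Big)\le Cr\Big(3\varepsilon+2\sum_j\lambda_j\|\hat\rho_j-\rho^P_{\lambda_j}\|\Big).
\]

Take expectations. ∎

The main estimate follows. Its first bound uses the fact that a histogram is a mixture over paths. Its second uses the fact that each path is close to piecewise affine.

**Lemma A.3.** *For \(0<\varepsilon\le\lambda\le1\), we have \(H(\lambda,\varepsilon)\le Cr^C\lambda^{-m}\varepsilon^{-d}\min(H_1,H_2)\), where*

\[
H_1=\varepsilon^{-2}\Big(\int_0^\lambda\max(\delta,\varepsilon)^{-p/4}d\delta\Big)^2,\qquad H_2=\varepsilon^{-p/2}+\lambda^{-p}(\lambda/\varepsilon)^{p/r}.
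\]

*Proof.* It suffices to find covers of radius \(C\varepsilon/\lambda\) with arbitrary centers, since replacing \(\varepsilon\) by \(c\varepsilon\) changes the bound by a constant factor.

By A2, (3.1) and an optimal coupling, \(\|\rho^P_\lambda(x,s)-\rho^P_\lambda(x,s')\|_1\le C|s-s'|/\lambda\). Partition \(\mathcal S\) into \(\lceil1/\varepsilon\rceil^d\) equal cubes and freeze the state in each. This accounts for the factor \(\varepsilon^{-d}\). It remains to cover the functions \(\rho(x)=\mathbb E\chi_\lambda(f(x))\), where \(f\) is a random element of \(\mathcal C\).

*First bound.* By Bronshtein's theorem [7], \(\mathcal C\) has sup-norm entropy at most \(C\delta^{-p/2}\) at radius \(\delta\). Round \(f\) to an \(\varepsilon\)-net \(\mathcal C_\varepsilon\) of this size. By (3.1), this moves \(\rho\) by at most \(C\varepsilon/\lambda\), into the convex hull of

\[
\mathcal T=\{\chi_\lambda\circ f:f\in\mathcal C_\varepsilon\}\subset L_2(\mathcal X;\mathbb R^{I_\lambda}).
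\]

The \(L_2\) distance between \(\chi_\lambda\circ f\) and \(\chi_\lambda\circ f'\) is at most \(\min(2,C\|f-f'\|_\infty/\lambda)\). So \(\mathcal T\) has entropy at most \(C\max(\lambda t,\varepsilon)^{-p/2}\) at radius \(t\). Dudley's inequality [18] bounds its Gaussian width by the integral of the square root of its entropy:

\[
\operatorname{width}(\mathcal T)\le\frac C\lambda\int_0^\lambda\max(\delta,\varepsilon)^{-p/4}d\delta .
\]

The convex hull has the same width. By Sudakov's inequality [18], its entropy at radius \(t\) is at most \(C\operatorname{width}(\mathcal T)^2/t^2\). Since \(\|\cdot\|\le|I_\lambda|^{1/2}\|\cdot\|_{L_2}\), we take \(t=\varepsilon/(\lambda|I_\lambda|^{1/2})\) and obtain \(C|I_\lambda|H_1\).

*Second bound.* Tile \(\mathcal X\) by dyadic cubes \(Q\) of side \(h\), with centers \(c_Q\). For a convex 1-Lipschitz function \(g\), let \(g_h\) on \(Q\) be the average of the tangent planes of \(g\) over the points of \(Q\). Then \(g_h\le g\), the slopes of \(g_h\) have norm at most one, and

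\[
\int_{\mathcal X}(g-g_h)=\sum_Q\int_Q\langle\nabla g(x),x-c_Q\rangle\,dx\le ph^2/4 .
\]

For the inequality, integrate the \(l\)th term along lines parallel to the \(l\)th axis. On each line \(\partial_lg\) is nondecreasing, with total increase at most 2. Each interval of length \(h\) contributes at most \(h^2/8\) times the increase on that interval.

Apply this to each coordinate of \(f\). By (3.1), \(\|\chi_\lambda\circ f-\chi_\lambda\circ f_h\|\le Ch^2/\lambda\). Also by (3.1), on each \(Q\) the function \(\chi_\lambda\circ f_h\) is within \((Ch/\lambda)^r\) in \(\ell_1\) of its Taylor polynomial of degree \(r-1\).

Let \(V_h\) be the space of \(\mathbb R^{I_\lambda}\)-valued piecewise polynomials of this degree. Its dimension is at most \(|I_\lambda|r^ph^{-p}\). Averaging over \(f\) gives, with \(C\ge1\),

\[
\operatorname{dist}(\rho,V_h)\le e(h):=Ch^2/\lambda+(Ch/\lambda)^r .
\]

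Let \(h\) be the largest dyadic number with \(e(h)\le\varepsilon/\lambda\). Then \(h^{-p}\le CH_2\). Let \(v_i\) be a best approximation to \(\rho\) in \(V_{2^ih}\) when \(2^ih\le1\), and let \(v_i=0\) when \(2^ih=2\). In both cases \(\|\rho-v_i\|\le e(2^ih)\le2^{ri}\varepsilon/\lambda\).

Thus \(v_i-v_{i+1}\) lies in a ball of radius \(2^{r(i+1)+1}\varepsilon/\lambda\) in \(V_{2^ih}\). Cover this ball at radius \(2^{-i}\varepsilon/\lambda\) using the volumetric bound. Sums of the centers approximate \(\rho\) within \(3\varepsilon/\lambda\), and the logarithm of their number is at most

\[
\sum_{i\ge0}Cr(i+1)\,|I_\lambda|\,r^p(2^ih)^{-p}\le Cr^{p+1}|I_\lambda|H_2 .\qquad∎
\]

*Upper bound in Theorem 3.1.* Take \(r=16\). We claim that

\[
\min(H_1,H_2)\le C\lambda^{-3/4}\varepsilon^{-p/2}.
\]

For \(p\ge5\), this follows from \(H_1\le C\varepsilon^{-p/2}\). For \(p\le4\), put \(t=\lambda/\varepsilon\). Then \(H_1\le C\lambda^{-p/2}t^2(1+\log t)^2\), so

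\[
H_1\le C\varepsilon^{-p/2}\,t^{2-7p/16},\qquad H_2=\varepsilon^{-p/2}\big(1+\lambda^{-p/2}t^{-7p/16}\big).
\]

Use the first expression when \(t\le\lambda^{-p/4}\) and the second otherwise. The claim follows because \((p/4)(2-7p/16)\le3/4\).

With \(\gamma=p/2+d\), we now have \(H(\lambda,\varepsilon)\le C\lambda^{-7/4}\varepsilon^{-\gamma}\) whenever \(\varepsilon\le\lambda\). Set

\[
\varepsilon=n^{-1/(\gamma+2)},\qquad \varepsilon_j=\varepsilon\,\lambda_j^{1/(4\gamma+8)} .
\]

The \(j\)th bracket in Lemma A.2 is at most \(C\varepsilon_j\), and \(\sum_j\varepsilon_j\le C\varepsilon\). ∎

*Proof of Proposition 3.4.* The first bound of Lemma A.3 used only the entropy of the path class. With \(\alpha\) in place of \(p/2\), it gives \(H(\lambda,\varepsilon)=O(\lambda^{-1}\varepsilon^{-\alpha-d})\). Repeat the preceding paragraph with \(\gamma=\alpha+d\). ∎

*Upper bound in Theorem 3.2.* Take \(r=\lceil\log n\rceil+2\) and \(\varepsilon_j=\varepsilon=n^{-1/(\kappa+d)}\), so that \((\lambda/\varepsilon)^{p/r}\le e^p\). By Lemmas A.2 and A.3, it suffices to show that

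\[
\lambda^{2-m}\varepsilon^{-2}\min(H_1,H_2)\le C\varepsilon^{-\kappa}\log^2n\qquad(\varepsilon\le\lambda\le1).
\]

First, \(\lambda^{2-m}\varepsilon^{-2-p/2}\le\varepsilon^{-p/2-\max(2,m)}\). This settles \(p\ge4\), where \(H_1\le C\varepsilon^{-p/2}\log^2n\). For \(p\le3\), it handles the first term of \(H_2\), and what remains is

\[
\lambda^{2-m}\varepsilon^{-2}\min\big(\lambda^{2-p/2}\varepsilon^{-2},\ \lambda^{-p}\big).
\]

This is a monomial in \(\lambda\) on either side of \(\varepsilon^{4/(p+4)}\). Its values at \(\lambda=\varepsilon\), \(\varepsilon^{4/(p+4)}\) and \(1\) are \(\varepsilon^{-p/2-m}\), \(\varepsilon^{-(6p+4m)/(p+4)}\) and \(\varepsilon^{-2}\). Each is at most \(\varepsilon^{-\kappa}\). ∎

*Upper bound in Theorem 3.3.* Take \(r=2\). Write \(\chi_{\lambda,k}=\varphi_+-\varphi_-\), where

\[
\varphi_\pm(y)=\int(y-t)_+\,(\chi''_{\lambda,k}(t))_\pm\,dt .
\]

These functions are nondecreasing and convex. Their values and slopes on \([-1,1]\) are at most \(C/\lambda\). Hence \(x\mapsto\lambda\int\varphi_\pm\,dP_{x,s}\) is convex, with values and Lipschitz constant at most \(C\).

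Use Bronshtein's theorem to cover each of the \(O(1/\lambda)\) coordinates of \(\rho^P_\lambda(\cdot,s)\) to accuracy \(c\varepsilon\), and freeze the state as before. This gives \(H(\lambda,\varepsilon)\le C\lambda^{-1}(\lambda\varepsilon)^{-p/2}\varepsilon^{-d}\). Therefore \(\lambda^2\varepsilon^{-2}H(\lambda,\varepsilon)\le C\varepsilon^{-\kappa'-d}\) for \(\varepsilon\le\lambda\le1\). Apply Lemma A.2 with \(\varepsilon_j=\varepsilon=n^{-1/(\kappa'+d)}\). ∎

## Appendix B. Proofs of the Lower Bounds in Section 3

All the bounds come from one family of simulators.

**Construction.** Fix smooth, nonnegative functions \(\beta\) on \(\mathbb R^{p+d}\) and \(\psi\) on \(\mathbb R^m\), each with maximum one and compact support in the open unit cube. For an integer \(\nu\ge1\), let \(\Psi=\partial_1^\nu\psi\) and \(\Phi=\partial_1^{\nu-1}\psi\).

Tile \(\mathcal X\times\mathcal S\) by boxes \(Q\) with side \(h\) in the decision and side \(\eta\) in the state. Tile \([0,1/4]^m\) by cubes \(U\) of side \(\lambda\). Let \(\beta_Q,\psi_U,\Psi_U,\Phi_U\) be the copies obtained by translating and rescaling the argument.

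The set of slopes \(\mathcal B\) is either \(\{0\}\) or \((\lambda/h)\mathbb Z^p\cap[0,1/(8p)]^p\). In the second case we take \(\nu=p\). Put \(M=|\mathcal B|\). The number of triples \(i=(Q,U,b)\) is

\[
N=Mh^{-p}\eta^{-d}(4\lambda)^{-m}.
\]

Let \(q(x)=|x|^2/(8p)\), and let \(\theta>0\) satisfy \(\theta\|\Psi\|_\infty\le1/2\). Given \(\sigma\in[-1,1]^N\), draw \(b\) uniformly from \(\mathcal B\) and, independently, \(A\) uniformly from \([-1/2,1/2]^m\). Define \(T\) and the output \(F\) by

\[
T+\theta\lambda\sum_{Q,U}\sigma_{Q,U,b}\,\beta_Q(x,s)\Phi_U(T)\,e_1=A,\qquad F=T+(q(x)+b\cdot x)e_1 . \tag{B.1}
\]

The left side of the first equation is a diffeomorphism in \(T\). It maps each \(U\) onto itself and has Jacobian \(1+\theta\sum_{Q,U}\sigma_{Q,U,b}\beta_Q\Psi_U\). So the output law \(P^\sigma\) has density \(\pi_0+G_\sigma\), where \(\pi_0\) is the density for \(\sigma=0\) and

\[
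G_\sigma=\sum_i\sigma_ig_i,\qquad g_i(x,s,y)=\frac\theta M\,\beta_Q(x,s)\,\Psi_U\big(y-(q(x)+b\cdot x)e_1\big).
\]

Since \(0\le b\cdot x\le1/8\), we have \(\pi_0=1\) on the support of every \(g_i\). Also \(G_\sigma=\partial_{y_1}\Gamma_\sigma\), where \(\Gamma_\sigma\) is the same sum with \(\lambda\Phi_U\) in place of \(\Psi_U\).

**Assumption A1.** Fix \(b\) and \(A\). If \(A\) lies in no cube \(U\), then \(T=A\). If \(A\in U\), then \(T_1\) depends on \(x\) only through \(t=\sum_Q\sigma_{Q,U,b}\beta_Q(x,s)\). Implicit differentiation gives

\[
\frac{dT_1}{dt}=-\frac{\theta\lambda\,\Phi_U(T)}{1+t\theta\,\Psi_U(T)}=O(\theta\lambda),\qquad\frac{d^2T_1}{dt^2}=O(\theta\lambda).
\]

The gradient and Hessian of \(T_1\) in \(x\) thus have norms at most \(C\theta\lambda/h\) and \(C\theta\lambda/h^2\). The other coordinates are constant. Since \(\nabla^2q=I/(4p)\) and \(|\nabla q|+|b|\le3/8\), A1 holds whenever

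\[
\theta\lambda\le ch^2. \tag{B.2}
\]

**Assumption A2.** In every use below, \(\theta,\lambda,h,1/M\ge1/n\). Let \(\ell=1\) if \(M=1\), and \(\ell=\log n\) otherwise. For a large constant \(C_1\), set

\[
a=C_1\theta\sqrt{\ell/M},\qquad\eta=1/\lfloor1/(a\lambda)\rfloor .
\]

We will always have \(a\lambda\to0\). Call \(\sigma\) *regular* if, everywhere,

\[
|G_\sigma|\le a,\qquad\lambda|\nabla_yG_\sigma|\le a,\qquad(\eta/\lambda)|\nabla_s\Gamma_\sigma|\le a .
\]

If \(M=1\), the supports are disjoint and every \(\sigma\) is regular. Otherwise take \(\sigma\) uniform on \(\{\pm1\}^N\). At each point, every component of these three functions is a sum of at most \(M\) independent centered terms bounded by \(C\theta/M\). The functions have bounded support and Lipschitz constants polynomial in \(n\). Hoeffding's inequality and a union bound over a grid of polynomial size show that \(\sigma\) is regular with probability at least \(1-1/n\), if \(C_1\) is large enough.

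For regular \(\sigma\), integration by parts in \(y_1\) gives A2:

\[
W(P^\sigma_{x,s},P^\sigma_{x,s'})\le\int|\Gamma_\sigma(x,s,y)-\Gamma_\sigma(x,s',y)|\,dy\le|s-s'| .
\]

Perturbations with different slopes overlap, but they are nearly orthogonal. In \(L_2(dx\,ds\,dy)\), all the \(g_i\) have the same squared norm \(v\), and \(Nv\asymp\theta^2/M\).

**Lemma B.1.** *There is a constant \(C_2\) such that \(\|\sum_ic_ig_i\|_2^2\le C_2v\sum_ic_i^2\) for all real \(c_i\).*

*Proof.* This is immediate if \(M=1\), so let \(\nu=p\). Different boxes have disjoint supports, so fix \(Q\), with lower decision corner \(x_Q\). Substitute \(x=x_Q+hu\) and \(y=q(x)e_1+\lambda z\), and bound \(\beta_Q\) by one. Up to a factor \(Cv\), the squared norm is at most

\[
\int_{[0,1]^p}\int_{\mathbb R^m}\Big|\sum_b\partial_1^pw_b\big(z-(k_b\cdot u)e_1\big)\Big|^2dz\,du .
\]

Here the \(k_b=hb/\lambda\) are distinct integer vectors, and \(w_b\) is a sum of disjoint translates of \(\psi\) with coefficients \(c_{Q,U,b}\). By Plancherel's theorem, the integral equals

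\[
\int|2\pi\omega_1|^{2p}\int_{[0,1]^p}\Big|\sum_b\hat w_b(\omega)e^{-2\pi \mathrm i\,\omega_1k_b\cdot u}\Big|^2du\,d\omega .
\]

The inner integrand has period \(1/|\omega_1|\) in each coordinate of \(u\). Cover the unit cube by \(\lceil|\omega_1|\rceil^p\) period cells. By orthogonality on each cell, the inner integral is at most \((1+1/|\omega_1|)^p\sum_b|\hat w_b(\omega)|^2\).

Since \(|\omega_1|^{2p}(1+1/|\omega_1|)^p\le C(1+|\omega_1|^{2p})\), the total is at most

\[
C\sum_b\big(\|w_b\|_2^2+\|\partial_1^pw_b\|_2^2\big)\le C\sum_{U,b}c_{Q,U,b}^2.\qquad∎
\]

**Lemma B.2.** *If \(na^2\le N/(8C_2^2)\), then every estimator, under every sequential design, has risk at least \(c\,\theta\lambda/\sqrt{M\ell}\) at some regular \(P^\sigma\).*

*Proof.* Draw \(\sigma\) uniformly from \(\{\pm1\}^N\). Generate the data from \(P^\sigma\) if \(\sigma\) is regular, and from \(P^0\) otherwise. At any input, the relative entropy of the output law with respect to \(P^0\) is at most its chi-square divergence, which is at most \(a^2\). By the chain rule, the mutual information between \(\sigma\) and the data is at most \(na^2\).

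Let \(\hat\sigma\) be a regular sign vector minimizing \(D(P^{\hat\sigma},\hat P)\). For regular \(\sigma\), the function \((\lambda/a)G_\sigma\) is 1-Lipschitz in \(y\). Therefore

\[
2D(\hat P,P^\sigma)\ge D(P^{\hat\sigma},P^\sigma)\ge\frac\lambda a\,\langle G_\sigma-G_{\hat\sigma},G_\sigma\rangle . \tag{B.3}
\]

We have \(\mathbb E\|G_\sigma\|_2^2=Nv\). By Lemma B.1, the Gram matrix of the \(g_i\) has norm at most \(C_2v\). For a fixed sign vector \(\sigma'\), the variable \(\langle G_{\sigma'},G_\sigma\rangle\) is thus centered and sub-Gaussian with variance proxy \(C_2^2v^2N\). The mutual information inequality of [29, Lemma 1] gives

\[
\mathbb E\langle G_{\hat\sigma},G_\sigma\rangle\le\sqrt{2C_2^2v^2N\cdot I(\sigma;\hat\sigma)}\le Nv/2 .
\]

Irregular \(\sigma\) contribute at most \(2C_2Nv/n\le Nv/4\) to the expectation of the inner product in (B.3). The largest risk is therefore at least \(\lambda Nv/(8a)\ge c\,\theta\lambda/\sqrt{M\ell}\). ∎

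*Lower bounds in Theorems 3.1 and 3.2.* Put \(\delta=\theta\lambda\), and choose \(h\asymp\sqrt\delta\) so that (B.2) holds. Lemma B.2 applies for \(n\) up to a constant multiple of

\[
M^2\theta^{-2}h^{-p}\lambda^{-m}\eta^{-d}/\ell,\qquad\text{where }\eta\asymp\delta\sqrt{\ell/M}.
\]

We use three choices of parameters.

1. Take \(M=1\), \(\nu=1\) and \(\lambda=1/4\). The risk is at least \(c\delta\) for \(n\asymp\delta^{-(p/2+2+d)}\).
2. Take \(M=1\), \(\nu=1\) and \(\theta\) a small constant, so that \(\lambda\asymp\delta\). The risk is at least \(c\delta\) for \(n\asymp\delta^{-(p/2+m+d)}\).
3. Take \(\theta\) a small constant and use the full set of slopes, so that \(M\asymp\delta^{-p/2}\). With \(\varepsilon=\delta^{1+p/4}\), the risk is at least \(c\varepsilon/\sqrt\ell\) for
\[
n\asymp\delta^{-3p/2-m}\,\varepsilon^{-d}\,\ell^{-1-d/2}=\varepsilon^{-d-(6p+4m)/(p+4)}\,\ell^{-1-d/2}.
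\]

These give the three terms of \(\kappa\).

For the assertion about the mean, use the first choice with \(m=1\). There is only one cube \(U\), and \(\Phi=\psi\ge0\). At each input, any two laws in the family are therefore stochastically ordered, and their distance \(W\) equals the difference of their means. The proof of Lemma B.2 applies with \(\hat\sigma\) chosen by the \(L_1\) distance between mean functions. ∎

*Lower bound in Theorem 3.3.* The term \(p/2+2\) follows from \(\mathcal P\subset\mathcal P_{\rm icx}\). For the other term, take \(m=M=1\), \(\nu=2\), \(h=\lambda\) and \(\theta\) a small constant. The paths are 1-Lipschitz and A2 holds. Integrating the density twice gives, for every \(t\),

\[
\mathbb E(F-t)_+=\mathbb E(A+q(x)-t)_++\theta\lambda^2\sum_{Q,U}\sigma_{Q,U,0}\,\beta_Q(x,s)\,\psi_U(t-q(x)).
\]

The first term is convex in \(x\). Where \(t-q(x)\in[0,1/4]\), its Hessian is at least \(\mathbb P(A>1/4)\nabla^2q=I/(16p)\). The second term is smooth, vanishes outside that region, and has Hessian of norm at most \(C\theta\). So the sum is convex for small \(\theta\).

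On \([-1,1]\), every nondecreasing convex \(\varphi\) is, up to a constant, a uniform limit of nonnegative combinations of the functions \((y-t)_+\). Hence \(P^\sigma\in\mathcal P_{\rm icx}\). Lemma B.2 gives risk at least \(c\lambda\) for \(n\asymp\lambda^{-(p+1+d)}\). ∎

## Appendix C. Proof of Theorem 4.1

The design samples more heavily where the mean bends. The next lemma bounds its total size.

**Lemma C.1.** *Let \(g\) be convex and \(K\)-Lipschitz on \(\mathcal X\). Let \(0<t\le1/4\) and \(\mathcal X_t=[t,1-t]^p\). For each \(x\in\mathcal X_t\) there is a log-concave density \(k_x\) on \(\mathcal X\), with mean \(x\), such that*

\[
\int g\,k_x\le g(x)+pt,\qquad k_x(x)\ge e^{-p}\max k_x .
\]

*The envelope \(w=\sup_{x\in\mathcal X_t}k_x\) satisfies \(\int w\le C_{p,K}\,t^{-p/2}\).*

*Proof.* Let

\[
\Lambda(\xi)=t\log\int_{\mathcal X}e^{(\xi\cdot u-g(u))/t}\,du .
\]

The density proportional to the integrand has mean \(\nabla\Lambda(\xi)\) and covariance \(t\nabla^2\Lambda(\xi)\). The map \(\nabla\Lambda\) is a diffeomorphism of \(\mathbb R^p\) onto the interior of \(\mathcal X\) [8]. Let \(k_x\) be the density with mean \(x\), and let \(\xi(x)\) be its parameter.

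We use two facts about a log-concave density \(k\) with covariance \(\Sigma\):

- \(\int k\log k\ge\log\max k-p\) [6];
- \(\max k\le C_p(\det\Sigma)^{-1/2}\) [21].

The first gives the bound on \(\int gk_x\). Together with Jensen's inequality, it also gives the bound on \(k_x(x)\).

Comparing \(k_x\) at \(x\) and at \(x+t\xi(x)/|\xi(x)|\) now shows that \(|\xi(x)|\le K+p\). So \(\log k_x\) is \((2K+p)/t\)-Lipschitz. For \(u\in\mathcal X\), let \(u'=(1-2t)u+t\mathbf 1\in\mathcal X_t\). The likelihood at \(u'\) is maximized by the parameter \(\xi(u')\). With constants depending on \(p\) and \(K\),

\[
k_x(u)\le Ck_x(u')\le Ck_{u'}(u')\le Ct^{-p/2}\big(\det\nabla^2\Lambda(\xi(u'))\big)^{-1/2}.
\]

Substitute \(u'=\nabla\Lambda(\xi)\) to obtain

\[
\int w\le Ct^{-p/2}\int_{|\xi|\le K+p}\big(\det\nabla^2\Lambda\big)^{1/2}d\xi .
\]

The last integral is bounded by the Cauchy–Schwarz inequality, because \(\int\det\nabla^2\Lambda=\operatorname{vol}\mathcal X=1\). ∎

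*Proof of part (a).* We work separately at each state of an \(\varepsilon\)-grid in \(\mathcal S\), and omit \(s\) from the notation.

*Sampling.* Draw decisions \(x_i\) from the density \(w/\int w\). For a density \(k\le Cw\) and a function \(u\) of the output with \(|u|\le u_0\), average the terms

\[
\Big(\int w\Big)\frac{k(x_i)}{w(x_i)}\,u(y_i).
\]

They have mean \(\int k(x)\,\mathbb Eu(F(x,Z))\,dx\), magnitude at most \(Cu_0\int w\), and variance at most \(Cu_0^2\int w\). By Bernstein's inequality,

\[
Ct^{-p/2}(u_0/\varepsilon')^2\log(1/\varepsilon) \tag{C.1}
\]

runs give accuracy \(\varepsilon'\le u_0\), with failure probability at most any prescribed fixed power of \(\varepsilon\). We form only polynomially many averages, so a union bound covers all of them. Each stage uses fresh runs.

*Learning the mean.* Let \(\mu(x)=\sum_l\mathbb EF_l(x,Z)\), which is convex and \(m\)-Lipschitz. Suppose we have a convex \(m\)-Lipschitz \(g\) with \(\|g-\mu\|_\infty\le\Delta\). Initially \(g=0\) and \(\Delta=m\). Apply Lemma C.1 with \(t=c\Delta\). For \(X\sim k_x\),

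\[
0\le\mathbb E\mu(X)-\mu(x)\le3\Delta .
\]

Replace \(X\) by \(x+(X-x)/48\). By convexity this reduces the gap to at most \(\Delta/16\). The new density is at most \((48e)^pk_x\), by log-concavity and the bound on \(k_x(x)\).

By (C.1), \(C\Delta^{-p/2-2}\log(1/\varepsilon)\) runs therefore estimate \(\mu\) within \(\Delta/8\) on a grid in \(\mathcal X_t\) that comes within \(\Delta/(8m)\) of every point of \(\mathcal X\). Any convex \(m\)-Lipschitz function that matches these estimates within \(\Delta/8\) is within \(\Delta/2\) of \(\mu\). Take one as the next \(g\), keeping the old one if none exists. Iterating gives \(\|g-\mu\|_\infty\le\varepsilon\) after \(C\varepsilon^{-p/2-2}\log(1/\varepsilon)\) runs.

*Learning the criterion.* We may assume \(\varphi(0)=0\). Apply Lemma A.1 with \(r=2\). By (3.1), the piece \(u_j=\langle a_j,\chi_{\lambda_j}\rangle\) satisfies

\[
|u_j|\le C\lambda_j,\qquad|\nabla u_j|\le C,\qquad\|\nabla^2u_j\|\le C/\lambda_j .
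\]

Apply Lemma C.1 to \(\lambda_jg(x)+|x|^2\) with \(t=\lambda_j\varepsilon/4\). Both summands are convex, so for \(X\sim k_x\),

\[
\mathbb E\mu(X)-\mu(x)\le C\varepsilon,\qquad\mathbb E|X-x|^2\le C\lambda_j\varepsilon .
\]

For a fixed path \(f\), each difference \(\mathbb Ef_l(X)-f_l(x)\) is nonnegative. Taylor's theorem therefore gives

\[
|\mathbb Eu_j(f(X))-u_j(f(x))|\le C\sum_l\big(\mathbb Ef_l(X)-f_l(x)\big)+\frac C{\lambda_j}\,\mathbb E|X-x|^2 .
\]

The average of the right side over paths is at most \(C\varepsilon\). By (C.1), we can estimate \(\mathbb Eu_j(F(x,Z))\) within \(C\varepsilon\) on an \(\varepsilon\)-grid in \(\mathcal X_{\varepsilon/4}\), using

\[
C(\lambda_j\varepsilon)^{-p/2}(\lambda_j/\varepsilon)^2\log(1/\varepsilon)\le C\varepsilon^{-\max(p,\,p/2+2)}\log(1/\varepsilon)
\]

runs. The sampling density does not depend on \(\varphi\).

Sum the estimates over \(j\), and extend them from the grid by nearest neighbors. Since \(J_\varphi\) is Lipschitz in \((x,s)\), the uniform error is at most \(C\varepsilon\log(1/\varepsilon)\). There are \(O(\varepsilon^{-d})\) grid states. Rescaling \(\varepsilon\) proves (a). ∎

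*Proof of part (b).* We use a reference simulator \(P^0\) and a random alternative \(P^\omega\). Suppose that at every input

\[
\mathbb E_\omega\operatorname{KL}(P^0_{x,s}\,\|\,P^\omega_{x,s})\le K .
\]

Suppose also that a decision rule independent of \(\omega\) succeeds for \(P^\omega\) with probability at most \(1/4\). By the chain rule and Pinsker's inequality, \(n\) runs give success probability at most \(1/4+\sqrt{nK/2}\). Hence \(n\ge1/(8K)\). In both constructions below, the densities differ by a function \(G\) with \(|G|\le1/2\), supported where the reference density equals one. The relative entropy is then at most \(2\int G^2dy\).

*The exponent \(d+p/2+2\).* Use the first choice of parameters in Appendix B. Let \(\sigma\) equal one on a uniformly random box \(Q\) and zero elsewhere. Take \(\varphi(y)=\operatorname{dist}(y_1,\mathbb Z)\), which has slope one on the support of the perturbation. Integration by parts gives

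\[
J_\varphi(x,s)=1/4-c'\delta\,\beta_Q(x,s)
\]

for a constant \(c'>0\). Choose \(\delta\asymp\varepsilon\) with \(c'\delta>\varepsilon\). At a state where \(\beta_Q\) attains its maximum, a successful rule must pick a decision in the projection of \(Q\). An independent rule does so with probability at most \(h^p\). Here \(K\le C\delta^2h^p\eta^d\le C\varepsilon^{d+p/2+2}\).

*The exponent \(d+p\).* Only the first output coordinate is used, and the others are zero. In the notation of Appendix B with \(m=1\) and \(\nu=p\), let \(\zeta=\sum_U\Psi_U\).

The paths are \(A+b\cdot x\). Under \(P^0\), the intercept \(A\) is uniform on \([-1/2,1/2]\), and \(b\) is independent with a fixed smooth density \(\pi\) supported in \([0,1/(8p)]^p\). Let \(\omega=(x_0,s_0)\) be uniform on \(\mathcal X\times\mathcal S\). Under \(P^\omega\), multiply the joint density of \((A,b)\) by

\[
1+\theta\,\tau(s)\,\zeta(A+b\cdot x_0),\qquad\tau(s)=(1-|s-s_0|/\lambda)_+,
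\]

where \(\theta\) is a small constant. The result is a probability density because \(\int\zeta=0\), and A1 holds. The output density changes by

\[
G(x,s,y)=\theta\,\tau(s)\int\zeta\big(y+b\cdot(x_0-x)\big)\,\pi(b)\,db .
\]

This is supported in \(y\in[-1/8,3/8]\), where the reference density equals one. Since \(\zeta\) has a compactly supported primitive bounded by \(C\lambda\), A2 holds for small \(\theta\).

The function \(\zeta\) is \(\lambda^p\) times the \(p\)th derivative of the bounded function \(\sum_U\psi_U\). Integrating by parts \(p\) times in \(b\), in the direction of \(x_0-x\), gives

\[
|G|\le C\tau(s)\min\big\{1,(\lambda/|x-x_0|)^p\big\}.
\]

Squaring and averaging over \(\omega\) yields \(K\le C\lambda^{p+d}\).

Take \(\varphi=-c\lambda\zeta\), which is 1-Lipschitz and has expectation zero under \(P^0\). Under \(P^\omega\), for a constant \(c'>0\),

\[
J_\varphi(x_0,s_0)=-c'\lambda,\qquad|J_\varphi(x,s_0)|\le C\lambda(\lambda/|x-x_0|)^p .
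\]

Choose \(\lambda\asymp\varepsilon\) with \(c'\lambda\ge2\varepsilon\). Every \(\varepsilon\)-optimal decision at \(s_0\) then lies within \(C\lambda\) of \(x_0\). An independent rule achieves this with probability at most \(C\lambda^p\). Hence \(n\ge c\,\varepsilon^{-p-d}\).

Using the construction with the larger exponent proves (b). ∎

## References

[1] B. Ankenman, B. L. Nelson, and J. Staum, Stochastic kriging for simulation metamodeling, Oper. Res., 58 (2010).

[2] A. Belloni, T. Liang, H. Narayanan, and A. Rakhlin, Escaping the local minima via simulated annealing: Optimization of approximately convex functions, in COLT, 2015.

[3] C. Bénézet, Z. Cheng, and S. Jaimungal, Learning conditional distributions on continuous spaces, arXiv preprint, 2024.

[4] R. Beran and P. Hall, Estimating coefficient distributions in random coefficient regressions, Ann. Statist., 20 (1992).

[5] M. S. Birman and M. Z. Solomjak, Piecewise-polynomial approximations of functions of the classes \(W_p^\alpha\), Mat. Sb., 73 (1967).

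[6] S. Bobkov and M. Madiman, The entropy per coordinate of a random vector is highly constrained under convexity conditions, IEEE Trans. Inform. Theory, 57 (2011).

[7] E. M. Bronshtein, \(\varepsilon\)-entropy of convex sets and functions, Siberian Math. J., 17 (1976).

[8] L. D. Brown, Fundamentals of Statistical Exponential Families, IMS, 1986.

[9] B. Carl, I. Kyrezi, and A. Pajor, Metric entropy of convex hulls in Banach spaces, J. London Math. Soc., 60 (1999).

[10] C. Dombry, T. Modeste, and R. Pic, Stone's theorem for distributional regression in Wasserstein distance, arXiv preprint, 2023.

[11] R. M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, J. Approx. Theory, 10 (1974).

[12] Q. Han and J. A. Wellner, Multivariate convex regression: Global risk bounds and adaptation, arXiv preprint, 2016.

[13] L. A. Hannah, W. B. Powell, and D. B. Dunson, Semiconvex regression for metamodeling-based optimization, SIAM J. Optim., 24 (2014).

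[14] A. Henzi, J. F. Ziegel, and T. Gneiting, Isotonic distributional regression, J. R. Stat. Soc. Ser. B, 83 (2021).

[15] L. J. Hong, Y. Hou, Q. Zhang, and X. Zhang, Learning to simulate: Generative metamodeling via quantile regression, arXiv preprint, 2023.

[16] B. Klartag, On convex perturbations with a bounded isotropic constant, Geom. Funct. Anal., 16 (2006).

[17] G. Kur and E. Putterman, An efficient minimax optimal estimator for multivariate convex regression, in COLT, 2022.

[18] M. Ledoux and M. Talagrand, Probability in Banach Spaces, Springer, 1991.

[19] M. Li, M. Neykov, and S. Balakrishnan, Minimax optimal conditional density estimation under total variation smoothness, Electron. J. Stat., 16 (2022).

[20] W. V. Li and W. Linde, Metric entropy of convex hulls in Hilbert spaces, Studia Math., 139 (2000).

[21] L. Lovász and S. Vempala, The geometry of logconcave functions and sampling algorithms, Random Structures Algorithms, 30 (2007).

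[22] J. Niles-Weed and Q. Berthet, Minimax estimation of smooth densities in Wasserstein distance, Ann. Statist., 50 (2022).

[23] S. Park, K.-S. Moon, and H. Kim, Minimax rates for conditional generative learning under Wasserstein loss, arXiv:2610.35490, 2026.

[24] M. Plumlee and R. Tuo, Building accurate emulators for stochastic simulations via quantile kriging, Technometrics, 56 (2014).

[25] M. Shaked and J. G. Shanthikumar, Stochastic convexity and its applications, Adv. in Appl. Probab., 20 (1988).

[26] J. G. Shanthikumar and D. D. Yao, Strong stochastic convexity: Closure properties and applications, J. Appl. Probab., 28 (1991).

[27] M. Simchowitz, K. Jamieson, J. W. Suchow, and T. L. Griffiths, Adaptive sampling for convex regression, arXiv preprint, 2018.

[28] Y. Wang, S. Wang, C. Dang, and W. Ge, Nonparametric quantile frontier estimation under shape restriction, European J. Oper. Res., 232 (2014).

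[29] A. Xu and M. Raginsky, Information-theoretic analysis of generalization capability of learning algorithms, in NeurIPS, 2017.

[30] Y. G. Yatracos, Rates of convergence of minimum distance estimators and Kolmogorov's entropy, Ann. Statist., 13 (1985).
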